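# Spurious Values and Lost Critical Points in Polynomial Minimization using Matrix Methods

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The method of Hanzon and Jibetean minimizes a polynomial $p$ in $n$ variables by adding the penalty $\lambda\sum x_i^{2m}$, with $2m>\deg p$, and letting $\lambda\to0$ in an eigenvalue problem of size $(2m-1)^n$. A limit of eigenvalues is called spurious if it is neither a critical value nor an asymptotic critical value of $p$ over $\mathbf C$. For $m,n\ge3$ and every penalty of degree $2m$ with nonsingular leading form, a quartic with at least $2m(2m-1)^{n-3}$ distinct spurious values is constructed. For quartics and generic penalties this number is optimal within a factor $25/4$. With the original penalty and $m$ odd, $(3^{n-2}-1)/2$ spurious values can be real and lie below the infimum. A second run with generic weights removes all spurious values. The original method is shown to find a point of maximal Minkowski norm in every bounded component of the set of minimizers, which answers a question of its authors. However, it can lose an isolated real critical point of a coercive quartic in $2m$ variables.

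*Mathematics Subject Classification:* 90C23, 13P15, 14P10.

*Keywords and Phrases:* Polynomial optimization, perturbation, eigenvalue problems, asymptotic critical values, dual hypersurfaces, algebraic functions.

## 1 Introduction

Let $p$ be a real polynomial of degree $d\ge2$ in $n$ variables, to be minimized over $\mathbf R^n$. Hanzon and Jibetean [8] replace it by
$$q_\lambda=p+\lambda(x_1^{2m}+\dots+x_n^{2m}),\qquad 2m>d.$$
The critical values of $q_\lambda$ are the eigenvalues of an explicit matrix of size $N=(2m-1)^n$. Their finite limits for $\lambda\downarrow0$ include $\inf p$ whenever it is finite. The limits of the critical points include a point in each connected component of the set of minimizers.

The size $N$ is exponentially larger than the Bézout number $(d-1)^n$ of $p$. For generic $p$ the excess disappears in the limit and only the critical values of $p$ remain. One would like to have a similar statement for every $p$: the limits should be critical values of $p$, possibly at infinity, and the isolated real critical points should be among the limit points. In this paper we show that both statements are false, and that the first fails by the largest possible order of magnitude.

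Our examples for the values are quartic sums of squares with no critical or asymptotic critical values other than $0$ and $1$. For $m,n\ge3$ they produce at least $2m(2m-1)^{n-3}$ further limits, which we call spurious. For fixed $m$ this is a fixed fraction of $N$. For the natural choice $2m=6$ it exceeds the Bézout number $3^n$ from $n=6$ on. No other penalty with nonsingular leading form avoids this, and neither does a random linear change of coordinates. For generic penalties we prove an upper bound which, for quartics, matches within a factor $25/4$ for all these $m$ and $n$.

The spurious values can also be real. With the original penalty and $2m=6$, we give a quartic for which at least $3(5^{n-2}-1)$ of the $5^n$ eigenvalues converge to real numbers below the infimum. On the positive side, comparison with a second run, with generically chosen weights in the penalty, eliminates every spurious value.

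For the points, we answer affirmatively the open question in Section 5 of [8] about minimizers of maximal norm. We then show that the guarantee for isolated minimizers does not extend to isolated real critical points. For a coercive quartic in $2m$ variables, such a point can disappear without leaving even a complex critical point of $q_\lambda$ nearby.

The same perturbation is used in [11] for semidefinite approximations and in [1] for certificates of nonnegativity. Those papers are concerned with the minimum and not with the other limits. The closest work we know is [13], which determines the finite limits of the critical points under a generic linear perturbation and counts the points escaping to infinity. Asymptotic critical values are studied in [9] and are detected by means of polar curves in [10]. Extra solutions created by a perturbation are familiar in elimination theory [4], and the idea of comparing two perturbations to discard them appears in [15]. We know of no earlier lower bound on the number of spurious values, and of no earlier example of a lost isolated real critical point for this method.

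Section 2 fixes the notions. Section 3 constructs the spurious values, and Section 4 bounds their number and removes them. Section 5 deals with the points. A small example and the conclusions are in Sections 6 and 7.

## 2 Limits of critical points and critical values

### 2.1 Preliminary notions

We write $|x|$ for the Euclidean norm on $\mathbf C^n$ and $\|x\|=(\sum x_i^{2m})^{1/2m}$ for the Minkowski norm on $\mathbf R^n$. Critical points are complex unless they are called real. "Almost all" refers to Lebesgue measure.

A *penalty* is a real polynomial $g$ of degree $2m>d$ whose leading form $G$ is nonsingular, that is, $\nabla G$ has no zero in $\mathbf C^n\setminus\{0\}$. The *Minkowski penalty* is $\sum x_i^{2m}$. For $\lambda\ne0$ the polynomial $q_\lambda=p+\lambda g$ has exactly $N=(2m-1)^n$ critical points, counted with multiplicity.

Consider all sequences of nonzero complex numbers $\lambda_k\to0$ and of critical points $x^{(k)}$ of $q_{\lambda_k}$. The finite limits of the points $x^{(k)}$ form the set $P(p,g)$ of *limit points*. The finite limits of the numbers $q_{\lambda_k}(x^{(k)})$ form the set $V(p,g)$ of *limit values*.

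The set of *generalized critical values* of $p$ is
$$K(p)=\{c\in\mathbf C\mid p(x^{(k)})\to c\ \text{ and }\ (1+|x^{(k)}|)\,|\nabla p(x^{(k)})|\to0\ \text{ for some sequence } x^{(k)}\in\mathbf C^n\}.$$
It consists of the critical and the asymptotic critical values of $p$, and it is finite (see [9]). We call the elements of $V(p,g)\setminus K(p)$ *spurious*. Neither $V(p,g)$ nor $K(p)$ depends on the choice of linear coordinates.

### 2.2 Branches and eigenvalues

The pairs $(x,\lambda)$ with $\lambda\neq0$ and $\nabla q_\lambda(x)=0$ form an algebraic curve. Over a small punctured disc around $\lambda=0$ it is a union of finitely many *branches* $x(\lambda)$, given by convergent Puiseux series. The value $\zeta(\lambda)=q_\lambda(x(\lambda))$ is a Puiseux series too.

**Lemma 2.1** *(i) The sets $P(p,g)$ and $V(p,g)$ consist of the finite limits of the branches $x(\lambda)$ and $\zeta(\lambda)$, respectively, for real $\lambda\downarrow0$.*

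*(ii) If $\zeta(\lambda)\to c\in\mathbf C$, then $p(x(\lambda))\to c$. If moreover $x(\lambda)$ is bounded, then $c$ is a critical value of $p$.*

**Proof**
(i) Every sequence as in Section 2.1 has a subsequence on one branch. The limit of a Puiseux series, finite or not, does not depend on the way in which $\lambda$ tends to $0$.

(ii) Since $x(\lambda)$ is critical, $\zeta'(\lambda)=g(x(\lambda))$. The series $\zeta$ has no negative exponents, so $\lambda\zeta'\to0$ and $p(x(\lambda))=\zeta-\lambda\zeta'\to c$. On a bounded branch, $\nabla p=-\lambda\nabla g\to0$. □

For the Minkowski penalty, the partial derivatives of $q_\lambda$ are a Gröbner basis with leading monomials $x_i^{2m-1}$ ([8], Proposition 3.1). Multiplication by $q_\lambda$ modulo this basis is an $N\times N$ matrix $A_\lambda$. Its eigenvalues are the values of $q_\lambda$ at the critical points, with multiplicities (see [5]). The algorithm of [8] computes the leading coefficient $f_0(z)$ of $\det(A_\lambda-zI)$ with respect to $1/\lambda$. By Proposition 4.3 of [8], the set of roots of $f_0$ is $V(p,g)$.

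As in the proofs of Theorems 4.5 and 4.6 of [8], we say that a point is *found* if it is the limit of a branch, that is, if it belongs to $P(p,g)$.

## 3 Construction of spurious values

In this section the $n$ variables are $w$ and $x=(x_1,\dots,x_{n-1})$. We use polynomials of the form
$$p(w,x)=F(wx)+\eta w^2,\qquad F(y)=(y_1-1)^2+\sum_{i=2}^{n-1}a_iy_i^2, \tag{1}$$
where $a_i\ge0$ and $\eta\in\{0,1\}$. They are quartic sums of squares with infimum $0$. The infimum is attained if $\eta=0$ and is not attained if $\eta=1$.

**Lemma 3.1** *For $p$ as in (1) we have $K(p)\subseteq\{0,1\}$.*

**Proof**
Take a sequence as in the definition of $K(p)$. Put $y=wx$ and let $y'$ consist of the coordinates of $y$ which occur in $F$. Since $\nabla_xp=w\nabla F(y)$, there is a constant $C>0$ such that
$$|x|\,|\nabla_xp|=|y|\,|\nabla F(y)|\ge C\,|y'|\,|y'-e_1|,$$
where $e_1=(1,0,\dots,0)$. The left side tends to $0$. Along a subsequence, $y'$ therefore tends to $0$ or to $e_1$, and $F(y)$ tends to $1$ or to $0$. Finally, $2\eta w^2=w\,\partial_wp-\sum x_i\,\partial_{x_i}p\to0$. □

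Let $G_0(x)=G(0,x)$. The next lemma shows that, in the limit, the method also computes the stationary values of $F$ on the complex cone $G_0=0$. This cone depends on the penalty and not on $F$.

**Lemma 3.2** *Let $p$ be as in (1) and let $(y,\mu)$, with $\mu\ne0$, be an isolated complex solution of*
$$G_0(y)=0,\qquad \nabla F(y)+\mu\nabla G_0(y)=0. \tag{2}$$
*Then $F(y)\in V(p,g)$. For small $\lambda>0$ this solution accounts for at least $2m$ critical points of $q_\lambda$ whose values tend to $F(y)$, and different solutions account for different critical points.*

**Proof**
Substitute $\lambda=\tau^{2m}$, $w=\tau W$ and $x=X/\tau$. A monomial of $g$ of degree $i$ in $w$ and degree $j$ in $x$ contributes the factor $\tau^{2m+i-j}$ to $\lambda g$. The exponent is nonnegative, and it vanishes only for the monomials of $G_0$. Hence
$$q_\lambda=H(W,X)+\tau H_1(W,X,\tau),\qquad H(W,X)=F(WX)+G_0(X),$$
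with $H_1$ a polynomial.

Where $W\neq0$, the functions $y=WX$ and $\mu=W^{-2m}$ are local coordinates, and $H=F(y)+\mu G_0(y)$. The first order conditions of $H$ are then (2). The given solution thus yields $2m$ isolated critical points of $H$, one for each root $W$ of $W^{2m}=1/\mu$, all with value $F(y)$.

An isolated zero of $n$ holomorphic functions of $n$ variables persists under small holomorphic perturbations. So for small $\tau$ there is a critical point of $H+\tau H_1$ near each of these points, and it tends to that point as $\tau\to0$. □

### 3.1 Case: the Minkowski penalty

The first candidate for the minimum in [8] is the smallest real root of $f_0$. We show that exponentially many spurious real roots can come before the correct one.

**Theorem 3.3** *Let $m\ge3$ be odd, let $n\ge3$ and let $g$ be the Minkowski penalty. Take $p$ as in (1), with $a_i=b_i^{m-1}$, $b_i=2^{1-i}$, and either value of $\eta$. Then $f_0$ has at least $(3^{n-2}-1)/2$ distinct real roots below $\inf p=0$. They are spurious, and at least $m(5^{n-2}-1)$ eigenvalues of $A_\lambda$, counted with multiplicity, converge to them.*

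**Proof**
We solve (2) with $y_1\ne0$ and $\mu\ne0$. Put $\rho=-m\mu y_1^{2m-2}$ and $u_i=(y_i/y_1)^2$ for $2\le i\le n-1$. The system becomes
$$y_1(1-\rho)=1,\qquad \sum_i u_i^m=-1,\qquad u_i=0\ \text{ or }\ \rho u_i^{m-1}=b_i^{m-1}\ \text{ for each } i. \tag{3}$$
Given a solution, choose $\kappa$ with $\kappa^{m-1}=1/\rho$. Then $u_i=\kappa\theta_ib_i$, where each $\theta_i$ is zero or an $(m-1)$-th root of unity, and $\kappa^m\sum\theta_ib_i^m=-1$. This leaves finitely many possibilities for $\kappa$, hence for $\rho$, $y$ and $\mu$. So all these solutions are isolated.

For $\varepsilon\in\{0,1,-1\}^{n-2}$ put $\sigma=\sum\varepsilon_ib_i^m$. The numbers $b_i^m$ are successive powers of $2^{-m}\le1/8$, so the $3^{n-2}$ sums are distinct and lie in $(-1,1)$. Exactly $(3^{n-2}-1)/2$ of them are positive. For each positive $\sigma$ set
$$\rho=\sigma^{(m-1)/m}\in(0,1),\qquad u_i=-\varepsilon_ib_i\sigma^{-1/m},\qquad y_1=\frac1{1-\rho}.$$
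Since $m$ is odd, (3) holds. Moreover $\sum a_iu_i=-\rho$, so that
$$F(y)=(y_1-1)^2-\rho y_1^2=-\frac{\rho}{1-\rho}<0.$$
These values are distinct. They are limit values by Lemma 3.2 and spurious by Lemma 3.1.

Each nonzero $\varepsilon_i$ leaves two choices for $y_i$. We have therefore found $(5^{n-2}-1)/2$ solutions of (2), and each accounts for $2m$ eigenvalues. □

### 3.2 Case: an arbitrary penalty

We use the following classical facts ([7], Chapter 1, and [12]). Let $\mathcal X\subset\mathbf P^{k-1}$ be a smooth complex hypersurface of degree $D\ge2$, with $k\ge2$. A general pencil of hyperplanes contains exactly $D(D-1)^{k-2}$ tangent hyperplanes of $\mathcal X$. Each of them is tangent at a single point, which does not lie on the axis of the pencil. For $k=2$ this only says that $\mathcal X$ consists of $D$ points.

**Theorem 3.4** *Let $m\ge3$, $n\ge3$ and $M=2m(2m-1)^{n-3}$.*

*(i) For every penalty $g$ of degree $2m$ and almost all triples of real linear forms $\ell_0,\ell_1,\ell_2$, the quartic*
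$$p=(\ell_0\ell_1-1)^2+(\ell_0\ell_2)^2$$
*has at least $M$ distinct spurious values.*

*(ii) For almost all real forms $G$ of degree $2m$, the quartic $(wx_1-1)^2+(wx_2)^2$, regarded as a polynomial in $n$ variables, has at least $M$ distinct spurious values for every penalty with leading form $G$.*

**Proof**
(i) Choose coordinates with $w=\ell_0$, $x_1=\ell_1$ and $x_2=\ell_2$. Then $p$ has the form (1) with $F=(y_1-1)^2+y_2^2$. By Bertini's theorem, $\mathcal X=\{G_0=0\}\subset\mathbf P^{n-2}$ is smooth of degree $2m$ for almost all $\ell_0$. For almost all $\ell_1,\ell_2$, the pencil spanned by $y_1$ and $y_2$ is general in the above sense and $y_2=0$ is not a tangent hyperplane. Write the tangent members as
$$y_1+t_jy_2=0,\qquad j=1,\dots,M.$$
Replacing $\ell_1$ by $\ell_1+\gamma\ell_2$ replaces $t_j$ by $t_j-\gamma$. For all but finitely many $\gamma$, the numbers $(t_j-\gamma)^2$ are distinct and different from $0$ and $-1$. By Fubini's theorem, the numbers $t_j^2$ themselves have this property for almost all triples.

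Let $(y,\mu)$ solve (2) with $y\ne0$ and $\mu\ne0$. The nonzero vector $\nabla G_0(y)$ is proportional to $(y_1-1,y_2,0,\dots,0)$. Hence $[y]$ is the point of tangency for some $t_j$, and
$$y_2=t_j(y_1-1),\qquad y_1+t_jy_2=0.$$
It follows that
$$y_1=\frac{t_j^2}{1+t_j^2},\qquad y_2=-\frac{t_j}{1+t_j^2},\qquad F(y)=\frac1{1+t_j^2}. \tag{4}$$
Conversely, the point of tangency for $t_j$ is not on the axis $y_1=y_2=0$, so it has exactly one representative $y$ satisfying (4). There $\nabla F(y)$ is a nonzero multiple of $(1,t_j,0,\dots,0)$, and (2) holds for exactly one $\mu$, which is nonzero.

Thus (2) has exactly $M$ solutions with $y\ne0$ and $\mu\ne0$, and they are isolated. The values (4) are distinct and different from $0$ and $1$. Lemmas 3.1 and 3.2 give the result.

(ii) The conditions used in (i) are semi-algebraic and involve only $G$ and the triple. Almost all $G$ are nonsingular. By Fubini's theorem there is a linearly independent triple for which the conditions hold for almost all $G$. Take this triple as the first three coordinates. □

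**Remark 3.5** Since $M>N/(2m-1)^2$ and there are at most $N$ limit values, for fixed $m$ and any penalty the largest number of spurious values of a quartic has exact order $N$. In particular, a regular matrix pencil which has all roots of $f_0$ as eigenvalues must have size at least $M$ in the worst case, even if multiplicities are discarded.

## 4 Counting and removing the spurious values

We first show that for generic penalties Theorem 3.4 also has the correct dependence on $m$.

**Theorem 4.1** *Let $n\ge2$ and let $p$ have degree $d$, with $2\le d<2m$. For almost all real forms $G$ of degree $2m$, and every penalty $g$ with leading form $G$, at most*
$$U=\sum_{j=0}^{n-2}(2m-1)^j(d-1)^{n-1-j}$$
*elements of $V(p,g)$ are not critical values of $p$. For $d=4$ and $n\geq3$ we have $U<\frac{25}{4}M$.*

**Proof**
Let $\mathcal W\subset\mathbf P^n\times\mathbf P^{n-1}\times\mathbf P^1$ be the closure of the set of points $([1:x],[\nabla p(x)],p(x))$ with $\nabla p(x)\ne0$. It is irreducible of dimension $n$. Intersect $\mathcal W$ with the hyperplane at infinity of the first factor, and let $E$ be the union of those components on which the last coordinate is not identically $\infty$. Then $E\subset\mathbf P^{n-1}\times\mathbf P^{n-1}\times\mathbf P^1$ is empty or of pure dimension $n-1$. Its first projection lies in the hypersurface defined by the leading form of $p$, because $p$ tends to $\infty$ in every other direction.

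Let $\Gamma\subset\mathbf P^{n-1}\times\mathbf P^{n-1}$ be the graph of the map $\xi\mapsto[\nabla G(\xi)]$. Suppose that $c\in V(p,g)$ is not a critical value. By Lemma 2.1 there is a branch with $|x|\to\infty$ and $p(x)\to c$. Let $\xi$ be the limit of $[x]$. From $\nabla p=-\lambda\nabla g$ and the nonsingularity of $G$ we get $\nabla p(x)\neq0$ and $[\nabla p(x)]\to[\nabla G(\xi)]$. Hence $c$ is the last coordinate of a point of $E\cap(\Gamma\times\mathbf P^1)$.

For a fixed point $(\xi,\nu,c)$ of $E$, the condition that $\nabla G(\xi)$ lies on the line $\nu$ consists of $n-1$ independent linear conditions on $G$. A dimension count shows that $E\cap(\Gamma\times\mathbf P^1)$ is finite for $G$ outside a proper algebraic subset. Its cardinality is then at most the intersection number (see [6]).

Let $h_1,h_2$ be the hyperplane classes of the first two factors. The class of $\Gamma$ is $\sum_{j=0}^{n-1}(2m-1)^jh_1^jh_2^{n-1-j}$. We have $E\cdot h_1^{n-1}=0$, since $E$ lies over a hypersurface. As $E$ is part of an effective divisor of class $h_1$ on $\mathcal W$, for $j\le n-2$ we have
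$$E\cdot h_1^jh_2^{n-1-j}\le\mathcal W\cdot h_1^{j+1}h_2^{n-1-j}\le(d-1)^{n-1-j}.$$
The last inequality is Bézout's theorem. Indeed, the middle number counts the points with $\nabla p\neq0$ at which $j+1$ general affine functions and $n-1-j$ general linear combinations of the partial derivatives of $p$ vanish. Summing over $j$ gives $U$.

For $d=4$ we have $U<3(2m-1)^{n-1}/(2m-4)$, and therefore
$$\frac UM<\frac{3(2m-1)^2}{2m(2m-4)}\le\frac{25}4\qquad(m\ge3).\qquad\square$$

Next we consider the weighted penalties $g_a=\sum a_ix_i^{2m}$, with all $a_i\neq0$. They preserve the Gröbner basis property. For positive weights, $\inf p$ belongs to $V(p,g_a)$ whenever it is finite, by Theorem 3.4 of [8] applied after a scaling of the variables.

**Theorem 4.2** *Let $g$ be any penalty. For almost all positive weights $a$ we have*
$$V(p,g)\cap V(p,g_a)\subseteq K(p).$$

**Proof**
The coefficients of the characteristic polynomial of the matrix associated to $p+\lambda g_a$ are Laurent polynomials in $\lambda$ and $a$. After multiplication by a monomial we obtain a polynomial $\Phi(\lambda,z,a)$ with $\Phi(0,z,a)\not\equiv0$. If $c\in V(p,g_a)$, then $\Phi(0,c,a)=0$. Since $V(p,g)$ is finite, it suffices to prove that $c\in K(p)$ whenever $\Phi(0,c,a)$ vanishes identically in $a$.

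In that case write $\Phi(0,z,a)=(z-c)^r\Psi(z,a)$, with $r\ge1$ and $\Psi(c,a)\not\equiv0$. The critical points of $p+\lambda g_a$ form a finite cover of the space of complex parameters $(\lambda,a)$ with nonzero coordinates. With its reduced structure, this cover is unramified outside a hypersurface $\Delta(\lambda,a)=0$, and we may assume that $\lambda$ does not divide $\Delta$. Choose $a^0$ with nonzero coordinates such that $\Delta(0,a^0)\Psi(c,a^0)\ne0$.

Choose a closed disc $B$ centered at $c$, a small polydisc $A$ around $a^0$ and $\epsilon>0$ such that, for $a\in A$ and $|\lambda|<\epsilon$:

- $\Psi(\cdot,a)$ has no zero in $B$;
- $\Phi(\lambda,\cdot,a)$ has no zero on $\partial B$;
- $\Delta(\lambda,a)\ne0$.

By the argument principle, $\Phi(\lambda,\cdot,a)$ has $r$ zeros in $B$.

After a substitution $\lambda=\tau^e$, the cover over $\{0<|\lambda|<\epsilon\}\times A$ is trivial. Hence there is a holomorphic family of critical points $x(\tau,a)$, $\tau\ne0$, whose value $\zeta(\tau,a)$ lies in $B$ for one choice of the parameters. The value cannot cross $\partial B$, so it lies in $B$ for all of them. By Riemann's extension theorem, $\zeta$ extends holomorphically to $\tau=0$. Since $\zeta(0,a)$ is a zero of $\Phi(0,\cdot,a)$ in $B$, it equals $c$ for all $a\in A$.

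As $x(\tau,a)$ is critical, for $\tau\to0$ we obtain
$$\lambda\,x_i(\tau,a)^{2m}=\frac{\partial\zeta}{\partial a_i}(\tau,a)\longrightarrow\frac{\partial\zeta}{\partial a_i}(0,a)=0,\qquad i=1,\dots,n.$$
Thus $|\lambda|\,|x|^{2m}\to0$. Consequently $p(x)\to c$ and
$$(1+|x|)\,|\nabla p(x)|=|\lambda|\,(1+|x|)\,|\nabla g_a(x)|\to0.$$
Hence $c\in K(p)$. □

So one can run the algorithm of [8] once as it stands and once with random positive weights. With probability one, the greatest common divisor of the two polynomials $f_0$ has no spurious root. It still has $\inf p$ as a root when the infimum is finite.

## 5 Finding the points

In this section $g$ is the Minkowski penalty.

### 5.1 Case: points of minimum

Theorem 4.6 of [8] provides points of minimal norm in each component of the set of minimizers. In the example of that paper, points of maximal norm appear as well, and it is asked whether this always happens for bounded components. It does, because the limits do not depend on the sign of $\lambda$.

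**Theorem 5.1** *Suppose that $p$ has a minimum, and let $C$ be a bounded connected component of the set of minimizers. Then at least one point of maximal Minkowski norm in $C$ is found. If there are finitely many such points, all of them are found.*

**Proof**
The set of minimizers is closed and has finitely many components ([2], Theorem 2.4.5). Hence $C$ has a compact neighborhood $\Omega\subset\mathbf R^n$ containing no other minimizers. Let $\hat x\in C$ have maximal norm. For $\lambda<0$, let $x_\lambda$ minimize $q_\lambda$ on $\Omega$. From $q_\lambda(x_\lambda)\le q_\lambda(\hat x)$ we get
$$0\le p(x_\lambda)-\min p\le|\lambda|\,\big(\|x_\lambda\|^{2m}-\|\hat x\|^{2m}\big).$$
Along some sequence $\lambda\uparrow0$ the points $x_\lambda$ converge. By these inequalities the limit lies in $C$ and has maximal norm. The points $x_\lambda$ are eventually interior to $\Omega$, so they are critical points of $q_\lambda$, and the limit belongs to $P(p,g)$. By Lemma 2.1 it is also the limit of a real or complex branch for $\lambda\downarrow0$.

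For the last statement, take for $\Omega$ a closed ball around $\hat x$ which meets no other component and contains no other point of maximal norm in $C$. □

### 5.2 Case: other real critical points

A critical point which is isolated over $\mathbf C$ is always found, and so is a strict local minimizer. We now construct a critical point which is isolated over $\mathbf R$ and is lost.

The construction uses two known ingredients. The polynomial $(uv)^2+\epsilon u$ has no critical points for $\epsilon\ne0$, like Broughton's polynomial $x+x^2y$ [3]. A sum of even powers of sufficiently many equally spaced linear forms in the plane is a power of the Euclidean norm (see [14]).

Let $m\ge3$, $k=2m-2$ and $\omega=e^{\pi i/k}$. The $2m$ coordinates are $x_0,\dots,x_{k-1}$, $z$ and $1+s$, so that
$$g=S(x)+z^{2m}+(1+s)^{2m},\qquad S(x)=\sum_{j=0}^{k-1}x_j^{2m}.$$
Define
$$u=\sum_j\omega^jx_j,\qquad v=\sum_j\omega^{-j}x_j,\qquad\alpha=z+is,\qquad\beta=z-is.$$
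Since $\sum_j\omega^{2j}=0$, we can write uniquely
$$x_j=t_j+(u\omega^{-j}+v\omega^j)/k,$$
with $t$ in the subspace $T=\{u=v=0\}$ of $\mathbf C^k$. We use $(t,u,v)$ as coordinates. The quadratic form
$$Q(t)=\sum t_j^2=\sum x_j^2-2uv/k$$
is positive definite on the real points of $T$, hence nondegenerate on $T$. Put
$$p=Q(t)+(uv)^2+\tfrac13z^3+s^2z+u\alpha^3+v\beta^3+2(\alpha\beta)^2. \tag{5}$$

**Theorem 5.2** *For every $m\ge3$, the polynomial (5) is a real coercive quartic in $2m$ variables. The point $x_*=(0,\dots,0,1)$ is an isolated real critical point of $p$, and it is not found. That is, some neighborhood of $x_*$ in $\mathbf C^{2m}$ contains no critical point of $q_\lambda$ for any sufficiently small complex $\lambda\ne0$.*

We first eliminate $t$. By the implicit function theorem, for small $(u,v,\lambda)$ the function $t\mapsto Q(t)+\lambda S(x)$ has a unique critical point near $0$ in $T$. This point depends holomorphically on $(u,v,\lambda)$. Let $R(u,v,\lambda)$ be the critical value.

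**Lemma 5.3** *There are a constant $\gamma$ and a function $R_1$, holomorphic near $0$, such that*
$$R=\gamma\lambda(uv)^m+\lambda^2uv\,R_1(u,v,\lambda).$$

**Proof**
We have $R(u,v,0)=0$. The map $x\mapsto(-x_{k-1},x_0,\dots,x_{k-2})$ preserves $T$, $Q$ and $S$, and multiplies $u$ by $\omega$ and $v$ by $\omega^{-1}$. For $|\kappa|=1$, the map $(x,\lambda)\mapsto(\kappa x,\kappa^{-k}\lambda)$ multiplies $Q+\lambda S$ by $\kappa^2$. By uniqueness of the critical point,
$$R(\omega u,\omega^{-1}v,\lambda)=R(u,v,\lambda),\qquad R(\kappa u,\kappa v,\kappa^{-k}\lambda)=\kappa^2R(u,v,\lambda).$$
Hence every monomial $u^av^b\lambda^j$ of $R$ satisfies
$$j\ge1,\qquad a\equiv b\pmod{2k},\qquad a+b=jk+2.$$
If $a=0$ or $b=0$, then $k$ divides $2$, which is impossible because $k\ge4$. If $j=1$, then $a+b=2m<2k$, which forces $a=b=m$. □

**Proof of Theorem 5.2**
At real points $v=\bar u$ and $\beta=\bar\alpha$, so $p$ is real. Young's inequality $2|u||\alpha|^3\le\frac12|u|^4+\frac32|\alpha|^4$ gives
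$$p\ge Q(t)+\tfrac12|u|^4+\tfrac12|\alpha|^4-|\alpha|^3,$$
so $p$ is coercive.

All terms of (5) have order at least two at $x_*$, which is therefore critical. We have
$$\partial_zp=\alpha\beta(1+8z)+3u\alpha^2+3v\beta^2.$$
At real points this is at least $|\alpha|^2(1-8|z|-6|u|)$. A real critical point near $x_*$ thus has $\alpha=\beta=0$. Then $\partial_up=2uv^2=0$ gives $u=v=0$, and the derivatives along $T$ give $t=0$. So $x_*$ is isolated among the real critical points.

Suppose now that a sequence of complex critical points of $q_\lambda$, with $\lambda\ne0$ and $\lambda\to0$, converges to $x_*$. All estimates below are along this sequence, on which $t,u,v,\alpha,\beta\to0$. Eventually $t$ is the critical point used to define $R$, so the derivatives of $Q+\lambda S$ with respect to $u$ and $v$ equal those of $R$. Put $\theta=2+m\gamma\lambda(uv)^{m-2}$, which tends to $2$. By Lemma 5.3, the first order conditions for $u$, $v$, $z$ and $s$ give
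$$\theta uv^2+\alpha^3=O(\lambda^2v), \tag{6}$$
$$\theta u^2v+\beta^3=O(\lambda^2u), \tag{7}$$
$$\alpha\beta(1+8z)+3u\alpha^2+3v\beta^2+2m\lambda z^{2m-1}=0, \tag{8}$$
$$\lambda=O(|\alpha|^2+|\beta|^2). \tag{9}$$
For (9) we used that $\partial_sp=O(|\alpha|^2+|\beta|^2)$ and $\partial_sg\to2m$.

Since $z=(\alpha+\beta)/2$, the relations (6)–(9) are symmetric under the exchange of $(u,\alpha)$ and $(v,\beta)$. Passing to a subsequence, we may assume $|\beta|\le|\alpha|$. Then $z=O(\alpha)$ and $\lambda=O(\alpha^2)$. In particular $\alpha\ne0$, and (6) becomes
$$\theta uv^2=-\alpha^3(1+o(1)). \tag{10}$$
Hence $u\ne0$ and $\alpha^3=O(u)$. Equation (8) can be written as
$$\beta\,\big(\alpha(1+8z)+3v\beta\big)=-3u\alpha^2+O(\alpha^{2m+1}).$$
The factor multiplying $\beta$ is $\alpha(1+o(1))$, so
$$\beta=O(u\alpha)+O(\alpha^{2m})=O(u\alpha).$$
Multiplying (7) by $v/u$, we obtain
$$\theta uv^2=O(u^2v\alpha^3)+O(v\alpha^4)=o(\alpha^3).$$
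This contradicts (10). □

**Corollary 5.4** *For $m\ge3$ and $n\ge2m$ there is a coercive quartic in $n$ variables with at least $3^{n-2m}$ isolated real critical points that are not found. For fixed $m$ this is a fixed fraction of the Bézout number $3^n$.*

**Proof**
Add $\sum(y_i^2-1)^2$ to (5), in $n-2m$ new variables. The points $(x_*,y)$ with $y_i\in\{0,1,-1\}$ are isolated real critical points. The first order conditions of $q_\lambda$ in the old variables are unchanged, so Theorem 5.2 applies. □

## 6 Example

We take the smallest case of Theorem 3.3, namely $n=3$, $m=3$, $\eta=0$:
$$p=(wx_1-1)^2+\tfrac14w^2x_2^2,\qquad q_\lambda=p+\lambda(w^6+x_1^6+x_2^6).$$
The minimum of $p$ is $0$, its only other generalized critical value is $1$, and $A_\lambda$ has size $125$.

The cone $y_1^6+y_2^6=0$ consists of the six lines $y_2^2=\kappa y_1^2$, $\kappa^3=-1$. On such a line $F=(1+\kappa/4)y_1^2-2y_1+1$, with stationary value $\kappa/(4+\kappa)$. By Lemma 3.2, $f_0$ has the spurious roots
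$$-\frac13,\qquad\frac{3+2\sqrt3\,i}{21},\qquad\frac{3-2\sqrt3\,i}{21}.$$
For $\kappa=-1$ the solutions of (2) are $y=(4/3,\pm4i/3)$ and $\mu=-27/1024$. They give twelve branches
$$w\sim W\lambda^{1/6},\qquad x_1\sim\frac4{3W}\lambda^{-1/6},\qquad x_2\sim\pm ix_1,\qquad W^6=-\frac{1024}{27},$$
along which the eigenvalue tends to $-1/3$. The smallest real root of $f_0$ is therefore negative, and there is no critical point of $p$, real or complex, that corresponds to it.

Now give $x_1^6$ and $x_2^6$ weights $a_1$ and $a_2$ close to $1$. The root $-1/3$ moves to $-\rho/(1-\rho)$, with $\rho=\frac14(a_1/a_2)^{1/3}$, while the root $0$ stays fixed. This is the effect used in Theorem 4.2.

## 7 Conclusions

The passage to the limit in [8] does not undo the enlargement of the problem caused by the penalty. Already for quartics, and for every penalty with nonsingular leading form, the number of distinct spurious limits can exceed $N/(2m-1)^2$. For quartics and generic penalties this order is exact in both $m$ and $n$. Two runs, the second with generic weights, suffice to remove the spurious values.

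For minimizers, the original method finds more than was proved in [8], namely points of maximal norm in the bounded components. Its guarantee cannot be extended to all isolated real critical points. We do not know the smallest number of variables in which such a point can be lost.
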